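\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=0.85in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\dd}{\mathop{}\!\mathrm{d}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{\bfseries True and strict local martingales among\\ the Noether charges of Merton's problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The stochastic Noether theorem attaches infinitely many local martingales to Merton's portfolio problem. We show how far these charges can be from true martingales in the complete one-stock model with adapted drift, zero interest and no consumption.
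The symmetries that are powers of the marginal utility form a family indexed by $\theta\in\R$. On any time interval bounded away from zero, the normalized means of their charges can be any lower semicontinuous function of $(t,\theta)$ that is non-increasing in $t$, equals $1$ at $\theta=0,1$, and lies between a Gaussian in $\theta$ and $1$. No other function occurs, and a smooth drift depending only on time and price is enough.
The values of $\theta$ that give true martingales can form any $G_\delta$ set containing $0$ and $1$. This remains so for real-analytic drifts under any monotone growth bound that fails Osgood's non-explosion condition.
With path-dependent drifts, the symmetries that give true martingales, within a fixed infinite-dimensional family, can form a space of any finite dimension at least four.
\end{abstract}

\section{Introduction}

In classical mechanics, Noether theorem turns a symmetry into a constant of motion. Once noise is present, the natural requirement is conservation in mean, that is, the martingale property. Noether theorems of this kind go back to Thieullen and Zambrini~\cite{TZ} and to Lescot and Zambrini~\cite{LZ}.

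\medskip

De Vecchi, Mastrogiacomo, Turra and Ugolini~\cite{DMTU} extended them to general stochastic control problems and to contact symmetries of the Hamilton--Jacobi--Bellman (HJB) equation. Their main application is Merton's problem~\cite{Mer}, with deterministic or random coefficients, for which they find infinitely many symmetries. The processes produced by their theorems, which we call \emph{charges}, are \emph{local} martingales, and a local martingale need not have constant mean. It is therefore natural to ask whether the word ``local'' can be removed, or at least whether infinitely many of these symmetries always yield true martingales.

The basic symmetries of Merton's problem are powers of the marginal utility. After a change of measure their charges are the stochastic exponentials
\[
\Ex(\theta M)=\exp\bigl(\theta M-\tfrac12\theta^2\langle M\rangle\bigr),\qquad \theta\in\R,
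\]
of the multiples of a single continuous local martingale $M$. We are thus led to ask what the function $(t,\theta)\mapsto\E[\Ex(\theta M)_t]$ can be.

\medskip

Earlier work on the martingale property of stochastic exponentials follows three main lines.
The first gives sufficient conditions, such as those of Novikov and Kazamaki, together with counterexamples (see~\cite[Chapter~1]{Kaz}). It is classical that the property depends on $\theta$: Brownian motion stopped on a straight line gives a half-line of good values.\\
The second, going back to McKean~\cite{McK}, identifies the loss of mean with an explosion probability (see~\cite{KR,Ruf}).\\
The third gives exact criteria for a given diffusion. We refer to Mijatovi\'c and Urusov~\cite{MU} in dimension one, and to Bayraktar and Xing~\cite{BX} in higher dimension. For $M=\int b(W)\dd W$, the criterion of~\cite{MU} implies that the bad values of $\theta$ form at most two intervals (Remark~\ref{rem:autonomous}).\\
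These results test a given exponential. We are not aware of an earlier description of the functions $\E[\Ex(\theta M)_t]$, or of the sets of good $\theta$, that can occur. In utility maximization it is known that the marginal utility itself can fail to be a martingale when the market is incomplete~\cite{KrS}. All our markets are complete, and this does not happen in them.

\medskip

We prove three results. They are applied to Merton's problem with one stock of unit volatility, continuous adapted drift, zero interest, no consumption, no portfolio constraint, and a power utility with negative exponent.

First, for any $t_0>0$ we characterize the functions $\E[\Ex(\theta M)_t]$ on $[t_0,T]\times\R$ (Theorem~\ref{thm:profile}). The only restrictions are lower semicontinuity, monotonicity in $t$, the value $1$ at $\theta=0$, the upper bound $1$ and a Gaussian lower bound. Each such function is attained exactly by $M=\int b(t,W_t)\dd W_t$ with $b$ smooth. In Merton's problem there is just one more restriction, the value $1$ at $\theta=1$ (Theorem~\ref{thm:merton}).\\
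Second, we find the exact growth threshold for this behavior (Theorem~\ref{thm:sets}). Suppose that $|b(t,y)|\le\psi(|y|)$, with $\psi$ positive, continuous and non-decreasing. If $\int^\infty\dd y/\psi=\infty$, it is classical that all the exponentials are martingales. If the integral is finite, we show that the set of good $\theta$ can be any $G_\delta$ set containing $0$, with $b$ real-analytic. For instance, there is an arbitrage-free market in which, apart from $\theta=0,1$, the charge of index $\theta$ is conserved in mean exactly when $\theta$ is irrational.\\
Finally, we treat charges of arbitrary sign, in the infinite-dimensional space of symmetries of Definition~\ref{def:N}. Four Lie point symmetries in this space give martingales in every market. We construct a market with path-dependent drift in which only their linear combinations do, and we realize every larger finite dimension as well (Theorem~\ref{thm:finite}).

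Hence, for random coefficients, the local martingales of~\cite{DMTU} cannot be upgraded to martingales for any of the proper contact symmetries in this space.

\medskip

Two ideas are borrowed from other fields. Fast oscillations produce Lie brackets~\cite{KJ}, and brackets produce powers of an unknown parameter. This is the method of ensemble control of Li and Khaneja~\cite{LK} and of Agrachev, Baryshnikov and Sarychev~\cite{ABS}. The idea of reaching a prescribed probability exactly through successive approximations from below is that of the Bernoulli factory of Keane and O'Brien~\cite{KO}. Related topological conditions appear in the work of Dembo and Peres~\cite{DP} on hypothesis testing.

\subsection*{Plan of the paper}

Section~\ref{s:survey} recalls the charges of Merton's problem and the link between stochastic exponentials and explosions. Section~\ref{s:brackets} shows that a drift which is linear in $\theta$ can imitate one with arbitrary continuous dependence on $\theta$. The two theorems on stochastic exponentials are proved in Section~\ref{s:main}, and Section~\ref{s:merton} is devoted to Merton's problem.

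\section{A short review of charges and stochastic exponentials}\label{s:survey}

\subsection{The charges of Merton's problem}

Fix $T>0$ and a one-dimensional Brownian motion $W$ with its augmented natural filtration $(\mathcal F_t)$.

\begin{definition}
A \emph{market} is a continuous adapted process $(\lambda_t)_{t\in[0,T]}$ such that $Z=\Ex(-\int\lambda\dd W)$ is a martingale.
\end{definition}

Given a market, we set
\[
Y_t=\int_0^t\lambda_s\dd s+W_t,\qquad A_t=\int_0^t\lambda_s^2\dd s,\qquad \dd\QQ=Z_T\dd\PP .
\]
The stock price is $\exp(Y_t-t/2)$, and $Y$ is a Brownian motion under the equivalent martingale measure $\QQ$. An investor who holds the fraction $\gamma_t\in\R$ of her wealth in the stock has wealth $\dd X_t=\gamma_tX_t\dd Y_t$, with $X_0>0$. She maximizes $\E[X_T^q/q]$, where $q<0$ is fixed. This is the model of~\cite[Section~5.2]{DMTU} with $r=0$, $\sigma=1$, $\mu=\lambda$ and no consumption. As in the computation of the Hamiltonian there, $\gamma$ is unconstrained.

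The solution is classical (see~\cite[Chapter~3]{KS}). Put $\kappa_t=\E[(Z_T/Z_t)^{q/(q-1)}\mid\mathcal F_t]\in(0,1]$. The value function is $U(t,x)=\kappa_t^{1-q}x^q/q$, and the optimal wealth is $X_t=\kappa_t(\eta Z_t)^{1/(q-1)}$ for a constant $\eta>0$. Therefore
\begin{equation}\label{eq:optimal}
\partial_xU(t,X_t)=\eta Z_t,\qquad X_t\,\partial_xU(t,X_t)=qU(t,X_t)=\E\bigl[(\eta Z_T)^{q/(q-1)}\mid\mathcal F_t\bigr].
\end{equation}

\begin{definition}\label{def:N}
We denote by $\mathcal N$ the vector space of triples $(c_1,c_2,G)$, where $c_1,c_2\in\R$ and $G\in C^\infty([0,\infty)\times(0,\infty))$ is a deterministic solution to
\begin{equation}\label{eq:G}
2\,\partial_aG(a,p)+p^2\,\partial_{pp}G(a,p)=0 .
\end{equation}
We identify a triple with the generator $\Omega=c_1u+c_2xu_x+G(A_t,u_x)$. Its \emph{charge} is the process
\[
O_t=c_1U(t,X_t)+c_2X_t\,\partial_xU(t,X_t)+G(A_t,\partial_xU(t,X_t)).
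\]
\end{definition}

These generators are symmetries of the stochastic HJB equation listed in~\cite[Theorem~5.3]{DMTU}. Such a generator is a Lie point symmetry when it is affine in $u_x$, and a proper contact symmetry otherwise. By~\eqref{eq:optimal}, the first two terms of $O$ are martingales. By It\^o formula and~\eqref{eq:G}, the third is a local martingale. In particular, no correction term is needed for these charges.

The \emph{power symmetries} are given by
\[
G_\theta(a,p)=p^{1-\theta}e^{\theta(1-\theta)a/2},\qquad\theta\in\R .
\]
They are proper contact symmetries for $\theta\neq0,1$. Their charges, normalized to start from $1$, are $O^\theta=Z\,\Ex(\theta\int\lambda\dd Y)$. We write
\begin{equation}\label{eq:m}
m(t,\theta)=\E[O_t^\theta]=\E^{\QQ}\Bigl[\Ex\Bigl(\theta\int\lambda\dd Y\Bigr)_t\Bigr],\qquad \Gamma=\{\theta:m(T,\theta)=1\}.
\end{equation}
A positive local martingale is a supermartingale, so $O^\theta$ is a martingale exactly when $\theta\in\Gamma$. We always have $0,1\in\Gamma$, because $O^0=Z$ and $O^1=1$. If $\lambda$ is bounded, for instance deterministic, then $\Gamma=\R$.

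\subsection{Stochastic exponentials and explosions}

Let $c$ be a locally bounded Borel function on $[0,T]\times\R$. By Girsanov theorem, the equation
\begin{equation}\label{eq:sde}
\dd Y_t=c(t,Y_t)\dd t+\dd W_t
\end{equation}
has a weak solution up to an explosion time $\zeta$, which is unique in law and strong Markov. We put $\zeta=\infty$ if there is no explosion in $[0,T]$. For bounded $c$, let $P^c_{s,y}$ be the law on $C([0,T])$ of the solution that equals $y$ up to time $s$. This law is equivalent to $P^0_{s,y}$, and
\begin{equation}\label{eq:density}
\bigl\|\dd P^c_{s,y}/\dd P^0_{s,y}\bigr\|_{L^2(P^0_{s,y})}^2\le\exp(T\sup c^2).
\end{equation}
For a continuous function $b$ on $[0,T]\times\R$, set
\[
m_b(t,\theta)=\E\Bigl[\Ex\Bigl(\theta\int b(s,W_s)\dd W_s\Bigr)_t\Bigr].
\]

\begin{theorem}[McKean]\label{thm:mckean}
We have $m_b(t,\theta)=\PP(\zeta>t)$, where $\zeta$ is the explosion time of~\eqref{eq:sde} with $c=\theta b$ and $Y_0=0$.
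\end{theorem}

\begin{proof}
Apply Girsanov theorem up to the exit time from $[-R,R]$ and let $R\to\infty$. See~\cite[Section~3.7]{McK}.
\end{proof}

We shall often use the event
\[
\Xi(a,N)=\bigl\{|W_u-W_v|<a+\tfrac12N|u-v|\ \text{ for all }u,v\in[0,T]\bigr\}.
\]
For each $a>0$, its probability tends to $1$ as $N\to\infty$, by uniform continuity of the paths. On this event, if the drift along a path of~\eqref{eq:sde} is at least $N'\ge N$ during $[v,u]$, then
\begin{equation}\label{eq:push}
Y_u-Y_v>\tfrac12N'(u-v)-a .
\end{equation}
The symmetric statement holds for negative drifts. In particular, on $\Xi(a,N)$ a path cannot cross an interval of length $a$ against a drift of size at least $N$.

\section{Approximation of drifts via Lie brackets}\label{s:brackets}

Let $\varrho$ be the Prokhorov distance between laws on $C([0,T])$. Thus $\varrho(P,P')<d$ implies $P(E)\le P'(E^d)+d$ for every Borel set $E$, where $E^d$ is its $d$-neighborhood in the uniform norm. Recall that $\varrho$ is bounded by the total variation distance, and by $(\E\sup_t|Y_t-Y'_t|)^{1/2}$ for any coupling $(Y,Y')$.

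Fix a compact set $K\subset\R\setminus\{0\}$. For bounded drifts $c(\theta,t,y)$ and $c'(\theta,t,y)$, put
\[
\varrho_K(c,c')=\sup_{\theta\in K,\ s\in[0,T],\ y\in\R}\varrho\bigl(P^{c(\theta)}_{s,y},P^{c'(\theta)}_{s,y}\bigr).
\]

\begin{theorem}\label{thm:approx}
Let $\mathcal O\subset(0,T)\times\R$ be bounded and open, and let $b_0(t,y)$ be smooth and bounded together with its derivatives. Let $\beta(\theta,t,y)$ be a bounded Borel function that vanishes for $(t,y)\notin\mathcal O$, and suppose that $\theta\mapsto\beta(\theta,\cdot,\cdot)$ is continuous from $K$ to $L^1(\mathcal O)$. Then, for every $d>0$, there is $e\in C_c^\infty(\mathcal O)$, independent of $\theta$, such that
\[
\varrho_K\bigl(\theta(b_0+e),\ \theta b_0+\beta\bigr)<d .
\]
\end{theorem}

We first prove a version with noise of the classical averaging lemma. Primes denote derivatives in $y$, and $[\alpha_1,\alpha_2]=\alpha_1\alpha_2'-\alpha_2\alpha_1'$.

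\begin{lemma}\label{lem:average}
Let $c,\alpha_1,\alpha_2$ be smooth in $(t,y)$ and bounded together with their $(t,y)$-derivatives, uniformly in $\theta\in K$. Set $F_n=\sqrt{2n}\,(\alpha_1\cos nt+\alpha_2\sin nt)$. Then $\varrho_K(c+F_n,\,c+[\alpha_1,\alpha_2])\to0$ as $n\to\infty$.
\end{lemma}

\begin{proof}
Let $Y^n$ and $Y$ be the two solutions, started from $(s,y)$ and driven by the same $W$. Call a process $R$ \emph{negligible} if $\E\sup_t|R_t|\le Cn^{-1/2}$, with $C$ independent of $n,\theta,s,y$.

Put $\Phi_n=\sqrt{2/n}\,(\alpha_1\sin nt-\alpha_2\cos nt)$. The functions $\Phi_n$, $\Phi_n'$, $\Phi_n''$ and $\partial_t\Phi_n-F_n$ are $O(n^{-1/2})$. By It\^o formula for $\Phi_n(t,Y^n_t)$ and Doob's inequality, $\int_s^t(F_n+F_n\Phi_n')(u,Y^n_u)\dd u$ is negligible. Moreover,
\[
-F_n\Phi_n'=[\alpha_1,\alpha_2]+(\alpha_1\alpha_2)'\cos2nt+(\alpha_2\alpha_2'-\alpha_1\alpha_1')\sin2nt .
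\]
Let $\alpha$ be smooth and bounded together with its derivatives. Since the drift of $Y^n$ is $O(n^{1/2})$, It\^o formula for $\alpha(t,Y^n_t)\sin(2nt)/(2n)$ shows that $\int_s^t\alpha(u,Y_u^n)\cos(2nu)\dd u$ is negligible. The same holds with sine and cosine exchanged. Hence
\[
Y^n_t=y+\int_s^t(c+[\alpha_1,\alpha_2])(u,Y^n_u)\dd u+W_t-W_s+R^n_t ,
\]
with $R^n$ negligible. By Gronwall's lemma, $Y^n-Y$ is negligible.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:approx}]
We first reduce to the case where $\beta$ is a polynomial in $\theta$. Let $c_1,c_2$ be two drifts bounded by $D$, and put $\Delta=c_1-c_2$. Write $E^c_{s,y}$ for the expectation under $P^c_{s,y}$. Pinsker's inequality, estimate~\eqref{eq:density}, and the fact that the heat kernel belongs to $L^2((0,T)\times\R)$ give
\begin{equation}\label{eq:tv}
\|P^{c_1}_{s,y}-P^{c_2}_{s,y}\|_{\mathrm{TV}}^2\le E^{c_1}_{s,y}\int_s^T\Delta^2(t,Y_t)\dd t\le C\Bigl(E^0_{s,y}\int_s^T\Delta^4(t,Y_t)\dd t\Bigr)^{1/2}\le C\|\Delta\|_{L^8}^2\le C\|\Delta\|_{L^1}^{1/4},
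\end{equation}
with constants depending only on $D$ and $T$.

By compactness of $K$, we can approximate $\beta$ in $L^1(\mathcal O)$, uniformly in $\theta$, by finite sums $\sum_i\varphi_i(\theta)\beta_i(t,y)$. Here $(\varphi_i)$ is a continuous partition of unity on $K$, $\beta_i\in C_c^\infty(\mathcal O)$, and $|\beta_i|\le\sup|\beta|$. Since $0\notin K$, each $\varphi_i$ is a uniform limit of polynomials without constant term. The resulting approximations can be kept bounded by $\sup|\beta|+1$. By~\eqref{eq:tv}, it is then enough to treat drifts in the classes
\[
\mathcal P_j=\Bigl\{\theta b_0+\sum_{i=1}^j\theta^i\beta_i:\ \beta_i\in C_c^\infty(\mathcal O)\Bigr\}.
\]

Take an element of $\mathcal P_j$ with $j\ge2$, and choose $\chi\in C_c^\infty(\mathcal O)$ equal to $1$ near the support of $\beta_j$. Then $[\chi,y\beta_j]=\beta_j+y\beta_j'$ and $[\beta_j,y\chi]=\beta_j-y\beta_j'$, so that
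\[
\theta^j\beta_j=\bigl[\theta\chi,\ \tfrac12\theta^{j-1}y\beta_j\bigr]+\bigl[\tfrac12\theta^{j-1}\beta_j,\ \theta y\chi\bigr].
\]
Use Lemma~\ref{lem:average} to replace the first bracket by an oscillating term. Fix its frequency, absorb it into $c$, and replace the second bracket in the same way. The new drift lies in $\mathcal P_{j-1}$ and is as close as we wish to the old one. By induction, $\mathcal P_1$ is $\varrho_K$-dense in $\mathcal P_j$, which is the claim.
\end{proof}

\section{Means of stochastic exponentials}\label{s:main}

\subsection{The case of unrestricted growth}

Our first main result describes all possible means.

\begin{theorem}\label{thm:profile}
Let $0<t_0\le T$ and $f\colon[t_0,T]\times\R\to\R$. The following are equivalent.
\begin{enumerate}[(a)]
\item There is a continuous local martingale $(M_t)_{t\in[0,T]}$ on some filtered probability space, with $M_0=0$, such that $f(t,\theta)=\E[\Ex(\theta M)_t]$.
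\item There is $b\in C^\infty([0,T]\times\R)$ such that $f=m_b$ on $[t_0,T]\times\R$.
\item The function $f$ is lower semicontinuous and non-increasing in $t$, we have $f(t,0)=1$, and there are $c_0,C_0>0$ with $c_0e^{-C_0\theta^2}\le f(t,\theta)\le1$.
\end{enumerate}
\end{theorem}

The substance of the theorem is that (c) implies (b). We think of the solution with drift $\theta b$ as a particle that has to cross infinitely many layers in order to explode. Each layer lets it through at once, except during a time window depending on $\theta$, when it holds it.

Let $f$ satisfy (c) and put $t_1=t_0/2$. Choose $\ell\in C_c^\infty((0,t_1))$ whose integral $L>0$ satisfies $L^2>2C_0t_1$. For a number $\rho\in(0,1]$ fixed below, we look for $b$ in the form of a locally finite sum
\begin{equation}\label{eq:b}
b(t,y)=\ell(t)+\sum_{k\ge1}e_k(t,y),\qquad e_k\in C_c^\infty(\mathcal O_k),\qquad \mathcal O_k=(t_1,T)\times\{k\rho<|y|<(k+1)\rho\}.
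\end{equation}
For the solution with drift $\theta b$ and $Y_0=0$, set
\[
\tau_k=\inf\{t\ge t_1:|Y_t|\ge k\rho\},\qquad S_k(t,\theta)=\PP(\tau_k>t),\qquad t\in[t_1,T].
\]
The function $S_k$ depends only on the bounded function $b^{(k)}=\ell+\sum_{j<k}e_j$. By Theorem~\ref{thm:mckean}, $S_k\uparrow m_b$ as $k\to\infty$.

The density of $P^{\theta b^{(k)}}_{0,0}$ with respect to Wiener measure is positive and $L^1$-continuous in $\theta$. Under Wiener measure, the law of $\tau_k$ has no atom in $(t_1,T]$ and charges every subinterval. Hence $S_k$ is continuous, and strictly decreasing in $t$. Its initial value
\[
\pi_k(\theta)=S_k(t_1,\theta)=\PP(|\theta L+W_{t_1}|<k\rho)
\]
does not depend on the $e_j$. We have
\[
\pi_1(\theta)\le2\rho\,(2\pi t_1)^{-1/2}\exp\bigl(-(|\theta|L-1)_+^2/(2t_1)\bigr).
\]
Since $L^2>2C_0t_1$, we can fix $\rho$ so small that $\pi_1(\theta)<c_0e^{-C_0\theta^2}$ for all $\theta$. Then $S_1<f$ on $[t_0,T]\times\R$.

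The next lemma is the inductive step.

\begin{lemma}\label{lem:layer}
Suppose that $e_1,\dots,e_{k-1}$ have been chosen and that $S_k<f$ on $[t_0,T]\times\R$. Let $r\in[t_0,T]$, and let $v\colon\R\to\R$ be continuous with $v<f(r,\cdot)$. Then $e_k$ can be chosen so that $S_{k+1}<f$ on $[t_0,T]\times\R$ and
\begin{equation}\label{eq:gain}
S_{k+1}(r,\theta)\ge\min\{v(\theta),\pi_k(\theta)\}-2/k\qquad\text{for }1/k\le|\theta|\le k .
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: reduction to a compact set of parameters.}
The set $\{\theta:\pi_{k+1}(\theta)\ge f(T,\theta)\}$ is closed by lower semicontinuity. It is bounded because $L^2>2C_0t_1$, and it does not contain $0$ because $\pi_{k+1}(0)<1$. Let $K$ be its union with $\{1/k\le|\theta|\le k\}$. For $\theta\notin K$ and any choice of $e_k$,
\[
S_{k+1}(t,\theta)\le\pi_{k+1}(\theta)<f(T,\theta)\le f(t,\theta).
\]
From now on $\theta\in K$.

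\smallskip
\emph{Step 2: the time window.}
Define $s(\theta)\in(t_1,r]$ by
\begin{equation}\label{eq:s}
S_k(s(\theta),\theta)=\max\bigl\{S_k(r,\theta),\ \min\{v(\theta),\pi_k(\theta)-1/k\}\bigr\}.
\end{equation}
The right-hand side lies in $[S_k(r,\theta),\pi_k(\theta))$, so $s$ is well defined and continuous. The right-hand side is also strictly smaller than $f(r,\theta)$.

The lower semicontinuous functions $f(t,\theta)-S_k(t,\theta)$ and $f(t,\theta)-S_k(s(\theta),\theta)$ are positive on the compact sets $[t_0,T]\times K$ and $\{r\}\times K$, respectively. They are therefore bounded away from zero on neighborhoods of these sets. Hence there are $\varepsilon\in(0,1/(2k))$ and $\delta>0$, with $t_1+\delta<\min\{t_0,\min_Ks\}$, such that for all $\theta\in K$,
\begin{align}
S_k(t-\delta,\theta)+2\varepsilon&<f(t,\theta)\qquad\text{for }t\in[t_0,T],\label{eq:margin1}\\
S_k(s(\theta)-\delta,\theta)+2\varepsilon&<f((r+\delta)\wedge T,\theta).\label{eq:margin2}
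\end{align}

\smallskip
\emph{Step 3: a layer that is allowed to depend on $\theta$.}
Write $R=k\rho$. For $N>0$, let $\beta$ vanish outside $\mathcal O_k$, and on $\mathcal O_k$ let
\[
\beta(\theta,t,y)=\begin{cases}-N\sgn y&\text{if }s(\theta)<t<r\text{ and }|y|>R+\rho/2,\\ \phantom{-}N\sgn y&\text{otherwise.}\end{cases}
\]
Consider the solution $Y$ with drift $\theta b^{(k)}+\beta$ and $Y_0=0$. For this solution, $\tau_k$ still has survival function $S_k$. Denote by $\hat S$ the survival function of $\tau_{k+1}$. We claim that, for $N$ large and every $\theta\in K$, the following hold outside an event of probability at most $\varepsilon$:
\begin{enumerate}[(i)]
\item if $t\le T$, $\tau_k\le t-\delta$ and $[t-\delta,t]\cap(s(\theta),r)=\emptyset$, then $\tau_{k+1}\le t$;
\item if $\tau_k>s(\theta)$, then $\tau_{k+1}>r$.
\end{enumerate}

Let $V=|Y|$, let $\tilde W=\int\sgn(Y)\dd W$, which is a Brownian motion, and let $D=\max_K|\theta|\,\sup|b^{(k)}|$. By Tanaka's formula, $\dd V\ge-D\dd t+\dd\tilde W$ as long as $V\le R+\rho/2$. While $(t,Y_t)\in\mathcal O_k$, we have $\dd V=\pm N\dd t+\dd\tilde W$.

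Almost surely $\max_{u\le\delta/2}(\tilde W_u-Du)>0$. Choose $a\in(0,\rho/4)$ such that this maximum is at least $2a$ with probability at least $1-\varepsilon/2$. This choice depends neither on $N$ nor on $\theta$. Apply the strong Markov property of $\tilde W$ at $\tau_k$. Outside an event of probability at most $\varepsilon/2$, if $\tau_k\le T-\delta$, then $V\ge R+2a$ at some time in $[\tau_k,\tau_k+\delta/2]$. Next choose $N$ such that $N\delta/4-a>\rho$ and the event $\Xi(a,N)$ for $\tilde W$ has probability at least $1-\varepsilon/2$. We work on the intersection of these two good events.

In case (i), we have $V\ge R+2a$ at some time in $[\tau_k,t-\delta/2]$. Afterwards $V$ cannot cross $[R+a,R+2a]$ downwards, since its drift there is $+N$. If $\tau_{k+1}>t$, then $V$ stays in $(R,R+\rho)$ during $[t-\delta/2,t]$, with drift $+N$. By~\eqref{eq:push} it then increases by more than $\rho$, a contradiction. In case (ii), the inequality $\tau_{k+1}\le r$ would force $V$ to cross $[R+\rho-a,R+\rho]$ upwards against the drift $-N$. This proves the claim.

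Now let $t\in[t_0,T]$. If $t\le s(\theta)$ or $t\ge r+\delta$, then (i) and~\eqref{eq:margin1} give
\[
\hat S(t,\theta)\le S_k(t-\delta,\theta)+\varepsilon<f(t,\theta)-\varepsilon .
\]
If $s(\theta)<t<r+\delta$, then (i) at time $s(\theta)$, inequality~\eqref{eq:margin2} and the monotonicity of $f$ give
\[
\hat S(t,\theta)\le\hat S(s(\theta),\theta)\le S_k(s(\theta)-\delta,\theta)+\varepsilon<f(t,\theta)-\varepsilon .
\]
Finally, (ii) gives $\hat S(r,\theta)\ge S_k(s(\theta),\theta)-\varepsilon$.

\smallskip
\emph{Step 4: removing the dependence on $\theta$.}
Since $s$ is continuous, Theorem~\ref{thm:approx} applies to $b_0=b^{(k)}$ and $\beta$. For any $d>0$, it yields $e_k\in C_c^\infty(\mathcal O_k)$ such that
\[
|S_{k+1}(t,\theta)-\hat S(t,\theta)|\le d+P_{0,0}^{\theta b^{(k)}+\beta}\Bigl(\bigl|\max_{[t_1,t]}|Y|-(R+\rho)\bigr|\le d\Bigr).
\]
Under Wiener measure, the last event has probability at most $4d(2\pi t_1)^{-1/2}$, as one sees by conditioning on the increments after $t_1$. By~\eqref{eq:density}, the right-hand side tends to $0$ with $d$, uniformly on $[t_0,T]\times K$. Choose $d$ so that it is smaller than $\varepsilon$. Then $S_{k+1}<f$, and $S_{k+1}(r,\theta)\ge S_k(s(\theta),\theta)-2\varepsilon$. By~\eqref{eq:s}, this implies~\eqref{eq:gain}.
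\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:profile}]
Clearly (b) implies (a). Assume (a). Lower semicontinuity follows from Fatou's lemma. Monotonicity in $t$ and the bound $f\le1$ follow from the supermartingale property, and $f(t,0)=1$ is obvious. For some $C$, the event $\{|M_T|\le C,\ \langle M\rangle_T\le C\}$ has probability $p>0$. Then $f(t,\theta)\ge p\exp(-C|\theta|-C\theta^2/2)$, and (c) follows.

Assume (c), and let $\mathcal R$ be a countable dense subset of $[t_0,T]$ containing $T$. For each $r\in\mathcal R$, lower semicontinuity provides continuous functions $v_{r,j}<f(r,\cdot)$ that converge pointwise to $f(r,\cdot)$ as $j\to\infty$. List the pairs $(r,v_{r,j})$ in a sequence in which each occurs infinitely often, and at step $k$ apply Lemma~\ref{lem:layer} to the $k$-th pair. This defines a smooth function $b$ through~\eqref{eq:b}.

We have $m_b=\lim_kS_k\le f$. Since $\pi_k\to1$ pointwise, \eqref{eq:gain} gives $m_b(r,\theta)\ge v_{r,j}(\theta)$ for all $r$, $j$ and $\theta\ne0$. At $\theta=0$ both $m_b$ and $f$ equal $1$. Thus $m_b=f$ on $\mathcal R\times\R$. Both functions are non-increasing and lower semicontinuous in $t$, hence right-continuous. So they agree on $[t_0,T]\times\R$.
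\end{proof}

\begin{remark}
The restriction $t_0>0$ cannot simply be dropped. Since $\langle M\rangle_t\to0$, the proof of (c) shows that $C_0$ can be taken arbitrarily small at small times. The function equal to $1$ for $t|\theta|<1$ and to $e^{-\theta^2}$ elsewhere satisfies (c) on $[0,T]\times\R$, but it violates this further condition.
\end{remark}

\subsection{The case of prescribed growth}

The previous construction gives no control on the size of $b$. Our second main result determines the growth needed to prescribe the set of true martingales.

\begin{theorem}\label{thm:sets}
Let $\psi\colon[0,\infty)\to(0,\infty)$ be continuous and non-decreasing.
\begin{enumerate}[(a)]
\item If $\int_0^\infty\dd y/\psi(y)=\infty$, then $m_b\equiv1$ for every continuous $b$ with $|b(t,y)|\le\psi(|y|)$.
\item If $\int_0^\infty\dd y/\psi(y)<\infty$, then for every $G_\delta$ set $\Gamma\subset\R$ containing $0$ there is a real-analytic $b$, with $|b(t,y)|\le\psi(|y|)$, such that
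\[
\{\theta:m_b(t,\theta)=1\}=\Gamma\qquad\text{for every }t\in(0,T].
\]
\end{enumerate}
\end{theorem}

Part (a) is the classical Osgood argument, and is included for comparison. No other sets can occur in (b), because $\{m_b(t,\cdot)=1\}=\bigcap_n\{m_b(t,\cdot)>1-1/n\}$ is a $G_\delta$ set containing $0$.

\begin{remark}\label{rem:autonomous}
The dependence of $b$ on time is essential. Suppose that $b=b(y)$. By~\cite[Corollary~2.2]{MU} and Feller's test, $m_b(T,\theta)<1$ exactly when one of the two integrals
\[
\int_0^{\pm\infty}\int_0^y\exp\Bigl(-2\theta\int_z^yb(x)\dd x\Bigr)\dd z\dd y
\]
is finite. Both are convex in $\theta$, so these values form at most two intervals.
\end{remark}

To prove (b), write $\R\setminus\Gamma=\bigcup_{j\ge1}C_j$, where the $C_j$ are compact, possibly empty, and each of them is repeated infinitely often. Put $I_j=(2^{-j}T,2^{1-j}T]$, $\varepsilon_k=2^{-k}$, and
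\[
\omega_k(\theta,t)=\min\{1,\ k\dist(\theta,C_j)\}\qquad\text{for }t\in I_j,
\]
with $\dist(\theta,\emptyset)=\infty$. The next lemma provides filters which, during $I_j$, let through the parameters in $C_j$.

\begin{lemma}\label{lem:filter}
There are an increasing sequence $N_k\ge2^k$ and functions $e_k\in C_c^\infty((0,T)\times(0,1))$ with the following properties. Let $\theta\in[1/k,k]$ and $s\in(0,T]$, and let $Y$ have drift $\theta(N_k+e_k)$, with $Y_s=0$.
\begin{enumerate}[(i)]
\item If $s+\varepsilon_k\le T$ and $\omega_k(\theta,\cdot)=0$ on $[s,s+\varepsilon_k]$, then, with probability at least $1-\varepsilon_k$, $Y$ leaves $(-1,2)$ through $2$ by time $s+\varepsilon_k$.
\item If $\omega_k(\theta,\cdot)=1$ on $[s,T]$, then, with probability at least $1-\varepsilon_k$, $Y$ stays in $(-1,2)$ up to time $T$.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider first the drift $\theta N_k+\beta$, where $\beta=-2\theta N_k\,\omega_k(\theta,t)$ on $(0,T)\times(0,1)$ and $\beta=0$ elsewhere. Take $N_k\ge2^k$, larger than $N_{k-1}$, such that $\Xi(1/4,N_k/k)$ has probability at least $1-\varepsilon_k/2$ and $N_k\varepsilon_k>8k$. We apply~\eqref{eq:push} on this event. In case (i), the path stays above $-1/4$ on $[s,s+\varepsilon_k]$ and exceeds $3$ at time $s+\varepsilon_k$. In case (ii), it can cross neither $[-1/4,0]$ downwards nor $[1/4,1/2]$ upwards, so it stays in $(-1/2,1/2)$.

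The function $\omega_k$ is $k$-Lipschitz in $\theta$. We conclude by Theorem~\ref{thm:approx}, with $K=[1/k,k]$, $b_0=N_k$ and $d=\varepsilon_k/2\le1/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sets}]
(a) For the solution with drift $\theta b$, the process $V=Y-W$ satisfies $|\dot V|\le|\theta|\,\psi(|V|+\sup_{[0,T]}|W|)$. Since the integral diverges, $V$ cannot explode, and Theorem~\ref{thm:mckean} applies.

\smallskip
(b) \emph{Step 1: construction.}
It is enough to find a continuous $b$ with the required set and with $|b|\le\psi(|y|)/2$. Indeed, every continuous function on $\R^2$ is a uniform limit of real-analytic functions~\cite{Whi}, so there is a real-analytic $\tilde b$ with $|\tilde b-b|\le\psi(0)/2$. Suppose that $m_b(t,\theta)=1$. Under the probability with density $\Ex(\theta\int b\dd W)_t$, the ratio of the two exponentials is a stochastic exponential with the bounded integrand $\theta(\tilde b-b)$. Hence $m_{\tilde b}(t,\theta)=1$. The converse follows by symmetry.

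Since $\psi(y)\to\infty$, we can choose integers $R_k$ with $R_1\ge2$, $R_{k+1}\ge R_k+6$ and $\psi(R_k-1)\ge2(N_k+\sup|e_k|)$. Define a continuous function $b$ for $y\ge0$ as follows.
\begin{itemize}
\item On $[R_k-1,R_k+2]$, let $b(t,y)=N_k+e_k(t,y-R_k)$.
\item On $[R_k+2,R_{k+1}-1]$, let $b$ be independent of $t$, with $N_k\le b\le\psi/2$, and with $b=\psi/2$ on $[R_k+3,R_{k+1}-2]$.
\item On $[0,R_1-1]$, let $b$ be independent of $t$, with $0\le b\le\psi/2$ and $b(t,0)=0$.
\end{itemize}
For $y\le0$, put $b(t,y)=b^-(t,-y)$, where $b^-$ is constructed in the same way from the set $-\Gamma$. The change $(Y,\theta)\mapsto(-Y,-\theta)$ exchanges the two constructions, and the case $\theta=0$ is trivial. So let $\theta>0$, and let $Y$ have drift $\theta b$, with $Y_0=0$.

On the negative half-line, $b\ge0$ on infinitely many disjoint unit intervals tending to $-\infty$. A downward crossing of one of them forces $W$ to decrease by at least $1$, and this can happen on only finitely many disjoint subintervals of $[0,T]$. Thus $Y$ is bounded below up to $\zeta\wedge T$. If it explodes, it must therefore hit every $R_k$. Let $\sigma_k$ be the hitting time of $R_k$.

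\smallskip
\emph{Step 2: no explosion for $\theta\in\Gamma$.}
Fix $\delta>0$. Only finitely many $I_j$ meet $[\delta,T]$, and $\theta$ is at positive distance from the corresponding sets $C_j$. Hence $\omega_k(\theta,\cdot)=1$ on $[\delta,T]$ for all large $k$. The strong Markov property at $\sigma_k$ and Lemma~\ref{lem:filter}(ii) give, for large $k$,
\[
\PP(\sigma_1\ge\delta,\ \zeta\le T)\le\PP(\sigma_k\ge\delta,\ \zeta\le T)\le\varepsilon_k .
\]
Let $k\to\infty$ and then $\delta\to0$. Since $\sigma_1>0$, we get $\PP(\zeta\le T)=0$.

\smallskip
\emph{Step 3: explosion for $\theta\in C_j$.}
Fix a large $k$, and start $Y$ from $R_k$ at a time in the first half of $I_j$. Let $i\ge k$, let $z\in[R_i+2,R_{i+1}-1]$ be an integer, and let $b_z$ be the minimum of $b$ on $[z-1,z+1]$. Then $b_z\ge N_i$. Moreover $b_z=\psi(z-1)/2$, except for at most four values of $z$ for each $i$.

On $\Xi(1/2,\theta N_k)$, inequality~\eqref{eq:push} shows that the path goes from $z$ to $z+1$ within time $3/(\theta b_z)$, unless time $T$ comes first. By Lemma~\ref{lem:filter}(i), outside an event of probability at most $\varepsilon_i$, it goes from $R_i$ to $R_i+2$ within time $\varepsilon_i$, provided that $[\sigma_i,\sigma_i+\varepsilon_i]\subset I_j$. The sum of all these durations is at most
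\[
\sum_{i\ge k}\varepsilon_i+\frac3\theta\Bigl(\sum_{i\ge k}\frac4{N_i}+\sum_{z\ge R_k}\frac2{\psi(z)}\Bigr),
\]
which tends to $0$ as $k\to\infty$, because $\int\dd y/\psi<\infty$. Choose $k$ such that $\theta\in[1/k,k]$, this sum is smaller than $|I_j|/2$, and $\PP(\Xi(1/2,\theta N_k))>\sum_{i\ge k}\varepsilon_i$. Then, with positive probability, the path passes all the filters and explodes during $I_j$.

For the solution started from $(0,0)$, the time $\sigma_k$ lies in the first half of $I_j$ with positive probability, by Girsanov theorem up to the exit from $[-R_k,R_k]$. Hence $\PP(\zeta\in I_j)>0$. Each $\theta\notin\Gamma$ belongs to $C_j$ for infinitely many $j$. So $\PP(\zeta\le t)>0$ for every $t>0$, and Theorem~\ref{thm:mckean} completes the proof.
\end{proof}

\section{Conservation in mean in Merton's problem}\label{s:merton}

\subsection{Markovian case}

We say that a market has \emph{local drift} $b$ if $\lambda_t=b(t,Y_t)$ for a deterministic function $b$. The rate of return of the stock is then a function of time and of the current price. Recall the definitions of $m$ and $\Gamma$ in~\eqref{eq:m}.

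\begin{theorem}\label{thm:merton}
\leavevmode
\begin{enumerate}[(a)]
\item Let $0<t_0\le T$. A function $f$ on $[t_0,T]\times\R$ is the restriction of $m$ for some market if and only if it satisfies condition \textup{(c)} of Theorem~\ref{thm:profile} and $f(\cdot,1)=1$. In this case the market can be chosen with a smooth local drift.
\item A subset of $\R$ is the set $\Gamma$ of some market if and only if it is a $G_\delta$ set containing $0$ and $1$. In this case, for any $\psi$ as in Theorem~\ref{thm:sets}\textup{(b)}, the market can be chosen with a real-analytic local drift such that $|b(t,y)|\le\psi(|y|)$.
\end{enumerate}
\end{theorem}

This also settles the matter for all non-negative solutions to~\eqref{eq:G}.

\begin{corollary}\label{cor:positive}
Every non-negative $G$ as in Definition~\ref{def:N} has the form $G=\int G_\theta\,\nu(\dd\theta)$ for a positive measure $\nu$. In any market, its charge is a martingale if and only if $\nu(\R\setminus\Gamma)=0$. In particular, there is a market with real-analytic local drift in which the charge of every non-negative $G$ outside the span of $1$ and $p$ is a strict local martingale.
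\end{corollary}

\begin{proof}[Proof of Theorem~\ref{thm:merton}]
For necessity, apply Theorem~\ref{thm:profile} to $M=\int\lambda\dd Y$ under $\QQ$, and recall that $O^1=1$.

For sufficiency, let $b$ be given by Theorem~\ref{thm:profile} or by Theorem~\ref{thm:sets}. In both cases $m_b(T,1)=1$. By Theorem~\ref{thm:mckean}, the strong solution to $\dd Y=b(t,Y)\dd t+\dd W$, $Y_0=0$, does not explode on $[0,T]$. Put $\lambda_t=b(t,Y_t)$. The law of $Y$ has the positive density $\Ex(\int b\dd Y)_T=1/Z_T$ with respect to Wiener measure. Hence $\E[Z_T]=1$, so $\lambda$ is a market. Since $Y$ is a Brownian motion under $\QQ$, formula~\eqref{eq:m} gives $m=m_b$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:positive}]
The substitution
\begin{equation}\label{eq:h}
h(a,z)=G(a,\eta e^{-z-a/2})
\end{equation}
turns~\eqref{eq:G} into $\partial_ah+\frac12\partial_{zz}h=0$. It turns $G_\theta$ into a positive multiple of $e^{\alpha z-\alpha^2a/2}$, with $\alpha=\theta-1$. By Widder's theorem~\cite{Wid}, every non-negative solution on $a>0$ is a mixture of these exponentials with respect to a positive measure. The representation extends to $a=0$ by monotone convergence. It is used in the same way in the theory of forward utilities~\cite{MZ}.

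By Tonelli's theorem, the charge has mean $\int\eta^{1-\theta}m(t,\theta)\,\nu(\dd\theta)$. This is constant in $t$ exactly when $\nu(\R\setminus\Gamma)=0$. For the last statement, take $\Gamma=\{0,1\}$ in Theorem~\ref{thm:merton}(b).
\end{proof}

\begin{remark}
The process $\Ex(\theta\int\lambda\dd Y)$ is the wealth produced from unit capital by the rule $\gamma_t=\theta\lambda_t$, that is, by $\theta$ times the growth-optimal portfolio. By~\eqref{eq:m}, $m(T,\theta)$ is the cost of replicating its terminal value. Thus $\theta\notin\Gamma$ means that the same terminal wealth can be obtained from strictly less capital. By Theorem~\ref{thm:merton}, this can happen for exactly the rational $\theta\ne0,1$, with a local drift bounded by $(1+|y|)\log^2(e+|y|)$. It cannot happen for any $\theta$ if the local drift is bounded by $(1+|y|)\log(e+|y|)$.
\end{remark}

\subsection{Non-Markovian case}

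We now consider all of $\mathcal N$, with no sign or growth condition on $G$. In every market, the Lie point symmetries $u$, $xu_x$, $G_1=1$ and $G_0=u_x$ have martingale charges. So the elements of $\mathcal N$ whose charge is a martingale form a subspace of dimension at least four. This bound is sharp, and every larger finite dimension occurs.

\begin{theorem}\label{thm:finite}
Let $F\subset\R$ be a finite set containing $0$ and $1$. There is a market in which the charge of $(c_1,c_2,G)\in\mathcal N$ is a martingale if and only if $G$ is a linear combination of the $G_\theta$ with $\theta\in F$. These elements form a space of dimension $|F|+2$. For $F=\{0,1\}$, no proper contact symmetry in $\mathcal N$ has a martingale charge.
\end{theorem}

\begin{proof}
\emph{Step 1: the market.}
Put $F'=\{\theta-1:\theta\in F\}$, $k(t)=(t-T/2)_+/(T-t)$ and $a(t)=\int_0^tk(u)^2\dd u$. Then $a$ maps $[T/2,T)$ bijectively onto $[0,\infty)$. The formula $B_{a(t)}=\int_0^tk\dd W$ defines a Brownian motion $(B_s)_{s\ge0}$, independent of $\mathcal F_{T/2}$. Set
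\[
\Sigma=1+W_{T/2}^{-2},\qquad\tau=\inf\{s\ge\Sigma:B_s/s\in F'\},\qquad\lambda_t=k(t)\bigl(1-(a(t)-\tau)_+\bigr)_+ .
\]
The variable $\Sigma$ is independent of $B$, and $\PP(\Sigma>s)\ge c(1+s)^{-1/2}$ for some $c>0$.

If $B$ is given a drift $\alpha\in F'$, then $\tau<\infty$ almost surely, by recurrence. Taking $\alpha=0$, we see that $\lambda$ vanishes near $T$. It thus extends to a continuous adapted process on $[0,T]$. Let $\Lambda=\int\lambda\dd W$. As long as $a(t)\le\tau$, we have $(A_t,\Lambda_t)=(a(t),B_{a(t)})$. Afterwards $A$ increases by at most $1$.

Let $\alpha\in F'$. By Girsanov theorem, $\E[e^{\alpha B_\tau-\alpha^2\tau/2}]$ is the probability that $\tau<\infty$ under the drift $\alpha$, which is $1$. Novikov's condition applies to the remaining time interval, so $\E[\Ex(\alpha\Lambda)_T]=1$. Since $O^\theta=\Ex((\theta-1)\Lambda)$, the charge $O^\theta$ is a martingale for each $\theta\in F$. In particular $Z=O^0$ is a martingale, and $\lambda$ is a market.

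\smallskip
\emph{Step 2: two estimates.}
Suppose that the charge of $(c_1,c_2,G)$ is a martingale, and define $h$ by~\eqref{eq:h}. By~\eqref{eq:optimal}, $h(A_t,\Lambda_t)$ is a martingale on $[0,T]$. Therefore
\[
J(s):=\E\bigl[|h(s,B_s)|;\ \tau>s\bigr]\le\E\bigl[|h(A_T,\Lambda_T)|;\ \tau>s\bigr].
\]
So $J$ is bounded, and $J(s)\to0$ as $s\to\infty$.

Let $\phi_\varepsilon$ be the centered Gaussian density of variance $\varepsilon$. For $s=1/\varepsilon$, it is the density of $B_s/s$. The Appell transform
\[
w(\varepsilon,\alpha)=h(1/\varepsilon,\alpha/\varepsilon)\,\phi_\varepsilon(\alpha)
\]
solves $\partial_\varepsilon w=\frac12\partial_{\alpha\alpha}w$ for $\varepsilon>0$. Since $\{\Sigma>s\}\subset\{\tau>s\}$ and $\Sigma$ is independent of $B$,
\begin{equation}\label{eq:L1}
\|w(1/s,\cdot)\|_{L^1(\R)}=\E|h(s,B_s)|\le c^{-1}(1+s)^{1/2}J(s).
\end{equation}

Next let $H$ be a compact set disjoint from $F'$, and let $s\ge1$. By time inversion, the process $(B_r/r-B_s/s)_{1\le r\le s}$ is independent of $B_s$, and it is a Brownian motion evaluated at the times $1/r-1/s\in[0,1]$. Hence its absolute value stays below $\dist(H,F')$ with probability at least some $c_H>0$, independent of $s$. If this happens and $B_s/s\in H$, then $\tau>s$. It follows that
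\begin{equation}\label{eq:support}
\int_H|w(1/s,\alpha)|\dd\alpha\le J(s)/c_H\longrightarrow0\qquad\text{as }s\to\infty .
\end{equation}

\smallskip
\emph{Step 3: identification of $h$.}
By~\eqref{eq:L1}, the $L^1$ norm of $w(\varepsilon,\cdot)$ is locally bounded in $\varepsilon>0$. Test the heat equation against $e^{-i\xi\alpha}\chi(\alpha/n)$, where $\chi$ is a smooth cutoff, and let $n\to\infty$. This shows that the Fourier transform of $w$ has the form $e^{-\varepsilon\xi^2/2}\Phi(\xi)$, with $\Phi$ continuous. Taking $\varepsilon=\xi^{-2}$ and using~\eqref{eq:L1}, we get
\begin{equation}\label{eq:Phi}
|\Phi(\xi)|\le e^{1/2}c^{-1}(1+\xi^2)^{1/2}J(\xi^2)=o(|\xi|)\qquad\text{as }|\xi|\to\infty .
\end{equation}
Thus $w(\varepsilon,\cdot)$ converges, as $\varepsilon\to0$, to the tempered distribution $\nu$ whose Fourier transform is $\Phi$. By~\eqref{eq:support}, $\nu$ is supported in the finite set $F'$. It is therefore a finite combination of derivatives of Dirac masses at points of $F'$.

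Suppose that the highest order $j$ of these derivatives is at least $1$. Then $\Phi(\xi)/\xi^j$ is the sum of a non-zero combination of the functions $e^{-i\alpha\xi}$, $\alpha\in F'$, and of a term tending to $0$. Such a combination has positive mean square, so it does not tend to $0$. This contradicts~\eqref{eq:Phi}.

Hence $\nu=\sum_{\alpha\in F'}c_\alpha\delta_\alpha$ and $w(\varepsilon,\cdot)=\sum_{\alpha\in F'}c_\alpha\phi_\varepsilon(\cdot-\alpha)$. This means that $h(s,z)=\sum_{\alpha\in F'}c_\alpha e^{\alpha z-\alpha^2s/2}$, so $G$ is a linear combination of the $G_\theta$ with $\theta\in F$.
\end{proof}

The market of Theorem~\ref{thm:finite} is path-dependent. We do not know whether its conclusion can also be obtained with a local drift. For non-negative $G$ it can, by Theorem~\ref{thm:merton} and Corollary~\ref{cor:positive}.

\end{document}
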